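\documentclass{article}
\usepackage{fullpage,amsmath,amssymb}
\def\bproof{\noindent{\em Proof.} }
\def\eproof{\hfill$\Box$\medskip}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1} }

\begin{document}

\title{Minimal time control of repeated fed-batch cycles\\
with an unknown growth function having several maxima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much time must be lost in operating a fed-batch reactor whose growth function is unknown and may have any number of maxima. All cycles start from the same state, at the target substrate concentration. The yield is constant and known, measurements are exact, the growth function is non-decreasing below the target, and the pump can overcome the consumption. We give a probing strategy that is exactly time optimal from the second cycle on. Its first cycle lasts at most $1+\Gamma$ times the minimal time, with $\Gamma$ explicit. No strategy has a smaller worst-case total loss relative to the minimal time, even on growth functions with at most two maxima. If the volume grows by a factor at most $27/4$, or if the final biomass concentration is at least the initial one, then $\Gamma$ is the ratio of these two concentrations, and it is also the best constant for a single cycle.
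\end{abstract}

\section{Introduction}

Fed-batch reactors are used to grow micro-organisms on inhibitory substrates and, run in repeated cycles, to treat toxic wastewater. Their throughput is set by the length of a cycle. When the growth function has one maximum, the fastest policy brings the substrate concentration to the maximizer and holds it there until the tank is full \cite{Moreno}. Rapaport and Dochain \cite{RD} observed that parallel metabolic pathways can produce several maxima, hence several competing singular arcs, and asked which arc should be followed. Their study, and that of Bayen, Gajardo and Mairet \cite{BGM}, take the growth function as known.

In practice it seldom is. For a single maximum, event-driven control \cite{Betancur,EDTOC} and adaptive extremum seeking \cite{Titica} get around this difficulty. Dual control of batch processes \cite{Paulen} relies on a parametric model. Global extremum seeking \cite{Tan} and the reconstruction of growth functions in the chemostat \cite{Sieber} deal with steady states. With several maxima, a drop of the measured rate may be final, or may be a valley with a better peak behind it. The only way to find out is to add substrate, which the biomass must then remove at the poor rate just discovered. We know of no earlier upper or lower bound on the cost of this exploration.

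We compute its worst-case value exactly. The setting is that of cycles which start from the same state at the target concentration, with a known constant yield and exact measurements. The growth function is any positive $C^1$ function that vanishes at zero, is non-decreasing below the target, and can be overcome by the pump. Let $T^*$ be the minimal time for the true growth function, and let $\rho$ be the ratio of the final to the initial biomass concentration, which the mass balance gives in advance. We prove the following.
\begin{itemize}
\item[-] One probe in the first cycle, stopped by a rule computed from the measurements, identifies a globally optimal control. The time lost is at most $\Gamma T^*$, where $\Gamma$ is explicit and depends neither on the kinetics nor on the pump.
\item[-] Over an unlimited number of cycles no strategy guarantees a smaller constant, even if it is told that there are at most two maxima. With one maximum the constant can be made arbitrarily small.
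\item[-] If $\rho\ge1$, or if the volume grows by a factor at most $27/4$, then $\Gamma=\rho$. This value is then optimal for every number of cycles, including one.
\item[-] If $\rho\le1$, no strategy whose total loss is always finite can explore a smaller range of concentrations than ours, whatever the true growth function.
\end{itemize}

Section \ref{s:model} states the problem and the assumptions. Section \ref{s:traj} studies the trajectories for a given growth function. The probing procedure and its guarantee are in Section \ref{s:probe}. Section \ref{s:opt} contains the lower bounds, the main theorem and two examples, and Section \ref{s:concl} concludes.

\section{The model}\label{s:model}

As in \cite{Moreno,RD}, let $S$ be the substrate concentration, $X$ the biomass concentration divided by the yield, and $V\le V_{max}$ the volume:
\begin{equation}
\dot S=-\mu(S)X+\frac QV(S_{in}-S),\qquad
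\dot X=\mu(S)X-\frac QV X,\qquad \dot V=Q\in[0,Q_{max}].
\end{equation}
A {\em cycle} starts at $(S_{ref},X_0,V_0)$, where $0<S_{ref}<S_{in}$, $X_0>0$ and $0<V_0<V_{max}$. It ends as soon as $V=V_{max}$ and $S\le S_{ref}$. Treated liquid and excess biomass are then withdrawn, and the next cycle starts from the same state. We write $T^*=T^*(\mu)$ for the minimal duration of a cycle.

The quantity $M_0=V(X+S-S_{in})$ is conserved. The biomass concentration at $(S,V)=(S_{ref},V_{max})$ is therefore known without knowing $\mu$. We set
\begin{equation}
X_f=\frac{M_0}{V_{max}}+S_{in}-S_{ref},\qquad \rho=\frac{X_f}{X_0}.
\end{equation}
One has $\rho\le1$ exactly when $M_0\ge0$. No cycle can exceed the concentration $S_{top}=S_{in}-(S_{in}-S_{ref})V_0/V_{max}$, which an instantaneous filling would produce.

\head{Assumption 1.} The function $\mu$ is $C^1$ on $[0,S_{in}]$, vanishes at $0$, is positive elsewhere, and is non-decreasing on $[0,S_{ref}]$.

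\head{Assumption 2.} For all $S\in[S_{ref},S_{top}]$,
\begin{equation}
Q_{max}>\mu(S)\left(\frac{M_0}{S_{in}-S}+V_{max}\right).
\end{equation}

The monotonicity in Assumption 1 also holds in \cite{RD}, where all maxima lie above $S_{ref}$. Assumption 2 is the controllability condition of \cite{RD}. It is imposed there between the extreme maxima, and here on the whole range, because their location is unknown. Let $\cal K$ be the class of functions satisfying both assumptions, and ${\cal K}_2$ the subclass with at most two local maxima.

For a known $\mu$, the earlier results are as follows.
\begin{enumerate}
\item With one maximum, it is optimal to reach the maximizer, stay there until the tank is full, and then wait \cite{Moreno}. Impulsive controls are treated in \cite{GRR}.
\item With two maxima, it is conjectured in \cite{RD} that this policy is optimal for one of the two maximizers. With impulsive controls, explicit regions of initial states where this holds are given in \cite{BGM}.
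\end{enumerate}

Here the controller knows $S_{in},S_{ref},X_0,V_0,V_{max},Q_{max}$, and of $\mu$ only that it belongs to $\cal K$. Measuring $S$ and $V$ gives $VX=M_0+V(S_{in}-S)$, whose logarithmic derivative is $\mu(S)$. So $\mu$ is revealed at the concentrations that have been visited.

\head{Definition.} A {\em strategy} assigns to each $\mu\in\cal K$ a {\em run}, that is, a sequence of cycles with measurable controls, subject to one condition. If $\tilde\mu=\mu$ on $[0,s]$ and the run for $\mu$ satisfies $S\le s$ until time $t$, then the runs for $\mu$ and $\tilde\mu$ coincide until time $t$.
\medskip

Every well-posed deterministic controller based on past measurements is a strategy, whatever its memory or computing power. Let $T_k$ be the duration of the $k$th cycle. For $N\in\{1,2,\dots,\infty\}$ we define the loss and its minimax relative value:
\begin{equation}\label{minimax}
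{\cal L}_N(\mu)=\sum_{k=1}^N\,(T_k-T^*),\qquad
\Gamma_N=\inf_{\rm strategies}\ \sup_{\mu\in\cal K}\ \frac{{\cal L}_N(\mu)}{T^*(\mu)}.
\end{equation}
A cycle that never ends gives an infinite loss.

\section{Study of the trajectories}\label{s:traj}

The variable $z=V(S_{in}-S)$ satisfies $\dot z=\mu(S)(M_0+z)>0$. Let $z_0$ be its initial value, and put
\[
x=\ln\frac z{z_0},\qquad u=\ln\frac{S_{in}-S_{ref}}{S_{in}-S},\qquad
L=\ln\frac{V_{max}}{V_0},\qquad f(u)=\frac1{\mu(S)}.
\]
We call $u$ the {\em level}. It increases with $S$, and $V=V_0e^{x+u}$. The total biomass is $m(x)=M_0+z_0e^x$, and we set
\begin{equation}
\ell(x)=\ln\frac{m(x)}{m(0)},\qquad w(x)=\ell'(x)=\frac{z_0e^x}{m(x)},\qquad W=\ell(L).
\end{equation}
Then $\rho=w(0)/w(L)$ and $w'=w(1-w)$. Moreover $w=\bar w(\ell)$, where $\bar w(\ell)=1-M_0e^{-\ell}/m(0)$. If $M_0<0$, then $w$ is decreasing and larger than $1$. If $M_0\ge0$, these formulas give three properties:
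\begin{itemize}
\item[(W1)] $\bar w$ is positive, non-decreasing and concave on $[0,\infty)$;
\item[(W2)] for $\eta\ge0$, the map $x\mapsto w(x)/w(x+\eta)$ is non-decreasing, with values in $[e^{-\eta},1]$;
\item[(W3)] $\ell/w$ is non-decreasing on $[0,\infty)$.
\end{itemize}
Indeed (W2) holds because $w'/w=1-w$ is non-increasing and lies in $[0,1]$, and (W3) follows from (W1).

With $x$ as independent variable, $dt=f(u)w(x)\,dx$, and the bounds on $Q$ become
\begin{equation}\label{slope}
-1\le \frac{du}{dx}\le\omega(x,u):=\frac{Q_{max}(S_{in}-S)f(u)}{m(x)}-1 .
\end{equation}
Assumption 2 reads $f>c$ on $[0,L]$, where
\begin{equation}
c(u)=\frac1{Q_{max}}\left(\frac{M_0}{S_{in}-S}+V_{max}\right)=\frac{m(L-u)}{Q_{max}(S_{in}-S)} .
\end{equation}
It implies $\omega>0$ on the triangle $\{x\ge0,\ u\ge0,\ x+u\le L\}$, so that any level can be held there.

A {\em path} is a Lipschitz function $u$ on $[0,L]$, with $u(0)=0$ and graph in this triangle, that satisfies (\ref{slope}). It describes a cycle of duration
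\[
T[u]=\int_0^L f(u(x))\,w(x)\,dx .
\]
Conversely, every cycle reaches $x=L$, and the positive part of its level on $[0,L]$ is a path. By Assumption 1 this path is no slower than the cycle. Lower bounds on durations thus need only be proved for paths.

We shall use the following consequence of the area formula, for $g\ge0$:
\begin{equation}\label{area}
\int g(x)\,dx\ \ge\ \int\sum_{x:\,u(x)=s}\frac{g(x)}{|u'(x)|}\,ds .
\end{equation}
For almost every $s$, at all points of $u^{-1}(s)$ the derivative exists, is non-zero and satisfies (\ref{slope}). In particular a downward crossing at $x$ contributes at least $g(x)$ to the sum.

Filling at the rate $Q_{max}$ gives an increasing curve $x=\xi(u)$, with $\xi'=1/\omega(\xi,u)$. It ends when the tank is full, at the level $\bar u$ such that $\bar u+\xi(\bar u)=L$. By the comparison principle every path satisfies $u\le\bar u$ and $\xi(u(x))\le x\le L-u(x)$. Put
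\begin{equation}
\tau(a)=\int_0^a f(s)\,w(\xi(s))\xi'(s)\,ds,\quad
B(a)=\int_0^a f(s)\,w(L-s)\,ds,\quad
\Omega(a)=\ell(L-a)-\ell(\xi(a)).
\end{equation}
Thus $\tau(a)$ is the time needed to fill up to the level $a$, and $B(a)$ is the time a full tank needs to come down from that level. With $y_a=a+\xi(a)$ one also has $\tau(a)=V_0(e^{y_a}-1)/Q_{max}$. We write $T_Q=(V_{max}-V_0)/Q_{max}$.

For $0\le b\le a\le\bar u$, consider the path that fills at full rate up to $a$, lets the level fall to $b$, holds it there until the tank is full, and then waits. Its duration is
\begin{equation}\label{A}
A(a,b)=\tau(a)+\int_b^a f(s)w(y_a-s)\,ds+f(b)\,[\ell(L-b)-\ell(y_a-b)]+B(b).
\end{equation}
The usual policy with set-point $b$ takes the time
\[
J(b)=A(b,b)=\tau(b)+B(b)+f(b)\Omega(b).
\]
Note that $\Omega'<0$, $\Omega(\bar u)=0$, $(\tau+B)'=-f\Omega'$ and $J'=f'\Omega$.

Finally, let $C(a)$ be the least duration of a path with $u\le a$. It is attained, since these paths form a compact set for the uniform norm, and it depends only on the restriction of $f$ to $[0,a]$. The function $C$ is non-increasing and $C(\bar u)=T^*$. It is continuous, because $\min(u,a)$ is a path whenever $u$ is.

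The next result bounds the duration of a cycle that has to visit a given level.

\head{Proposition 1.} Let $M_0\ge0$, let $u$ be a path with maximum $\hat a$, and let $0\le a\le\hat a$. Then
\[
T[u]\ge\min_{0\le b\le\hat a}A(\max(a,b),b).
\]
In particular $C(a)=\min_{[0,a]}J$ for every $a\in[0,\bar u]$.
\medskip

\bproof If $\hat a=0$ or $\hat a=\bar u$ there is only one such path, and $T[u]=J(\hat a)$. Assume $0<\hat a<\bar u$. For $s\in[0,\hat a]$ let
\[
\Lambda(s)=\ell(\xi(s))+\int_{\{u>s\}}w\,dx .
\]
By Fubini's theorem $T[u]=f(0)W+\int_0^{\hat a}f'(s)[\Lambda(s)-\ell(\xi(s))]\,ds$, which is affine in $\Lambda$. Define
\[
\Lambda_1(s)=\ell(L-s),\qquad
\Lambda_0(s)=\begin{cases}\ell(y_a-s)&\mbox{if }s\le a,\\ \ell(\xi(s))&\mbox{if }s\ge a,\end{cases}
\]
so that $\Lambda_0<\Lambda_1$. For the path of duration $A(\max(a,b),b)$, the corresponding function equals $\Lambda_1$ on $[0,b)$ and $\Lambda_0$ on $[b,\hat a]$. It is therefore enough to show that
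\[
\vartheta=\frac{\Lambda-\Lambda_0}{\Lambda_1-\Lambda_0}
\]
is non-increasing with values in $[0,1]$. Indeed $\vartheta$ is then an average of the indicator functions of the intervals $[0,b)$, and $T[u]$ is the same average of the numbers $A(\max(a,b),b)$.

Let $x^-(s)<x^+(s)$ be the first and last points where $u=s\in(0,\hat a)$. They lie in $[\xi(s),L-s]$, so $\Lambda\le\ell(x^+)\le\Lambda_1$. Since $\omega$ decreases with $x$, the slope at $x^-$ is at most $1/\xi'(s)$. Also $w(x^-)\ge w(\xi(s))$. Hence, in (\ref{area}) with the integrand $w$, the point $x^-$ contributes at least $(\ell\circ\xi)'(s)$, and the point $x^+$ at least $w(x^+)\ge\bar w(\Lambda(s))$. As measures, we obtain
\[
-d\Lambda\ge\bar w(\Lambda)\,ds,\qquad\mbox{whereas}\qquad
-\Lambda_1'=\bar w(\Lambda_1),\quad-\Lambda_0'\le\bar w(\Lambda_0).
\]
Clearly $\Lambda\ge\Lambda_0$ on $[a,\hat a]$. Gronwall's lemma, applied to $(\Lambda_0-\Lambda)_+$ backward from $a$, extends this to $[0,a]$. Thus $0\le\vartheta\le1$, and the concavity of $\bar w$ gives
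\[
(\Lambda_1-\Lambda_0)\,d\vartheta\le
\big[(1-\vartheta)\bar w(\Lambda_0)+\vartheta\bar w(\Lambda_1)-\bar w(\Lambda)\big]ds\le0 .
\]
\eproof

The case $a=0$ says that, for our initial state and $M_0\ge0$, a single set-point is optimal, in line with \cite{RD,BGM}. It serves here only as a tool.

\section{A probing procedure}\label{s:probe}

Once the levels $[0,a]$ have been visited, $C(a)$ is the best time known to be achievable. We compare it with an optimistic estimate of what higher levels could offer:
\begin{equation}
D(a)=\begin{cases}\tau(a)+B(a)+c(a)\Omega(a)&\mbox{if }M_0\ge0,\\ \tau(a)+B(a)&\mbox{if }M_0<0.\end{cases}
\end{equation}
This too depends only on $f$ on $[0,a]$. It is strictly increasing: for $M_0\ge0$ one has $c'\ge0$ and $D'=-(f-c)\Omega'+c'\Omega>0$. Moreover $D(0)<f(0)W=C(0)$ and $D(\bar u)=J(\bar u)\ge C(\bar u)$. So there is exactly one level $a^*\in(0,\bar u]$ with
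\begin{equation}\label{stop}
D(a^*)=C(a^*).
\end{equation}

The {\em probing strategy} is the following, ties being broken by a fixed rule.
\begin{enumerate}
\item Start the first cycle with $Q=Q_{max}$ and stop when (\ref{stop}) holds. Let $\gamma$ be a path that realizes $C(a^*)$.
\item If $M_0\ge0$, finish this cycle with the set-point $b\le a^*$ that minimizes $A(a^*,b)$. If $M_0<0$, keep $Q=0$ until the trajectory meets $\gamma$, then follow $\gamma$.
\item Follow $\gamma$ in all later cycles.
\end{enumerate}
For $M_0\ge0$, Proposition 1 reduces every step to quadratures and minimizations in one variable. The rule (\ref{stop}) is a break-even rule, of the kind used for the rent-or-buy problem in the theory of online algorithms \cite{Karlin}.

\head{Proposition 2.} For every $a\in[0,\bar u]$ one has $T^*\ge\min\{C(a),D(a)\}$. Consequently $C(a^*)=T^*$, and the probing strategy has $T_k=T^*$ for all $k\ge2$.
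\medskip

\bproof If $M_0\ge0$, then $T^*=\min J$ by Proposition 1. For $b\le a$ we have $J(b)\ge C(a)$, and for $b\ge a$ we have $J(b)\ge D(b)\ge D(a)$.

Let $M_0<0$. A path that stays below $a$ lasts at least $C(a)$. A path that reaches $a$ does so with a volume at least $V_0e^{y_a}$, hence not before time $\tau(a)$. It then crosses each level $s<a$ downward at some $x\le L-s$. As $w$ is decreasing, (\ref{area}) shows that this takes at least $B(a)$.\eproof

It remains to bound the first cycle. If $M_0<0$ we set $\Gamma=\rho$. If $M_0\ge0$ we set, for $x\in[0,L]$,
\[
r(x)=\frac{w(x)}{w(L)},\qquad\alpha(x)=\ell(L-x),\qquad\beta(x)=r(x)W-\ell(x),
\]
and
\begin{equation}\label{Gamma}
\Gamma=\frac1W\max_{\substack{0\le x\le L\\0\le q\le1}}\min\big\{q\alpha,\ qr\alpha+(1-q)\beta\big\}
=\frac1W\max_{0\le x<L}\frac{\alpha\beta}{\beta+(1-r)\alpha}.
\end{equation}
To check the second equality, note that (W2) gives $r(W-\alpha)=r\int_0^xw(L-s)ds\ge\int_0^xw(x-s)ds=\ell(x)$, that is,
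\begin{equation}\label{ba}
\beta\ge r\alpha .
\end{equation}
So the first term of the minimum increases with $q$, the second does not, and the best $q$ makes them equal.

\head{Proposition 3.} For every $\mu\in\cal K$, the probing strategy has $T_1\le(1+\Gamma)T^*$. More precisely, if $M_0\ge0$ then for every $a\in[0,\bar u]$
\begin{equation}\label{key}
\min_{0\le b\le a}A(a,b)\le(1+\Gamma)\max\{C(a),D(a)\}.
\end{equation}

\bproof Let first $M_0<0$, and write $a=a^*$. Since $0\le\gamma\le a$, the falling trajectory meets $\gamma$, and does so at the volume $V_0e^{y_a}$. The path $\gamma$ needs at least the time $\tau(a)$ to reach this volume. Hence $T_1-C(a)$ is at most the length of the phase with $Q=0$, which is at most
\[
\int_0^af(s)w(y_a-s)\,ds\le w(0)\int_0^af(s)\,ds\le\rho B(a)\le\rho D(a).
\]
We conclude with $D(a)=C(a)=T^*$.

Let now $M_0\ge0$. By Proposition 2 it suffices to prove (\ref{key}). Put $K=\max\{C(a),D(a)\}$. Let $b$ minimize $J$ on $[0,a]$, and let $b'$ minimize $f$ on $[0,a]$. We show that one of these two set-points is good enough. We may assume $b<a$, since otherwise $A(a,b)=C(a)$. Write
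\[
F=f(b),\quad p=f(b'),\quad \xi_a=\xi(a),\quad\eta=L-y_a,\quad x_1=y_a-b,\quad\kappa=\tau(a)-p\,\ell(\xi_a).
\]
Thus $p\le F$, $\kappa\ge0$, $L-a=\xi_a+\eta$ and $L-b=x_1+\eta$.

\smallskip
{\em Step 1: two inequalities.} If $s$ minimizes $f$ on $[0,b]$, then
\[
0\ge J(b)-J(s)=\int_s^b(f-f(s))(-\Omega')+(F-f(s))\,\Omega(b).
\]
Both terms are non-negative and $\Omega(b)>0$, so $f\ge F$ on $[0,b]$. It follows that $J(b)\ge FW$ and $\tau(b)\ge F\ell(\xi(b))$. Since $J(b)\le K$,
\begin{equation}\label{i1}
FW\le K,\qquad B(b)+F\ell(x_1+\eta)\le K .
\end{equation}

Next, the inequality $\ln v\ge1-1/v$ gives
\[
c(a)\Omega(a)\ge c(a)\Big(1-\frac{m(\xi_a)}{m(L-a)}\Big)=\frac{V_{max}-V_0e^{y_a}}{Q_{max}}=T_Q-\tau(a).
\]
Hence $B(a)\le K-T_Q$. Also $T_Q=V_0(e^{y_a+\eta}-1)/Q_{max}\ge e^\eta\tau(a)$, and $\ell(\xi_a+\eta)\le\ell(\eta)+e^\eta\ell(\xi_a)$ by (W2). Therefore
\begin{equation}\label{i2}
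B(a)+p\,\ell(\xi_a+\eta)\le K+p\,\ell(\eta)-e^\eta\kappa .
\end{equation}

{\em Step 2: the set-point $b'$.} In the integral of (\ref{A}) write $f=p+(f-p)$, and use $w(y_a-s)\le w(L-s)$ on the second part. With (\ref{i2}) this yields
\begin{equation}\label{o2}
A(a,b')\le\kappa+B(a)+p\,\ell(\xi_a+\eta)\le K+p\,\ell(\eta).
\end{equation}

{\em Step 3: the set-point $b$.} Let $r_1=w(x_1)/w(x_1+\eta)\in[e^{-\eta},1]$. By (W2), $w(y_a-s)\le r_1w(L-s)$ for $s\ge b$. The same splitting of $f$ gives
\[
\int_b^af(s)w(y_a-s)ds\le p[\ell(x_1)-\ell(\xi_a)]+r_1\Big(B(a)-B(b)-p[\ell(x_1+\eta)-\ell(\xi_a+\eta)]\Big).
\]
Inserting this in (\ref{A}) and regrouping,
\begin{align*}
A(a,b)\le{}&\kappa+r_1\big[B(a)+p\,\ell(\xi_a+\eta)\big]+(1-r_1)\big[B(b)+F\ell(x_1+\eta)\big]\\
&+(F-p)\big[r_1\ell(x_1+\eta)-\ell(x_1)\big].
\end{align*}
From (\ref{i1}), (\ref{i2}) and $r_1e^\eta\ge1$ we get
\begin{equation}\label{o1}
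A(a,b)\le K+p\,r_1\ell(\eta)+(F-p)\big[r_1\ell(x_1+\eta)-\ell(x_1)\big].
\end{equation}

{\em Step 4: conclusion.} For fixed $x_1$, the three quantities
\[
\ell(\eta),\qquad r_1\ell(\eta)=w(x_1)\,\frac{\ell(\eta)}{w(\eta)}\,\frac{w(\eta)}{w(\eta+x_1)},\qquad
r_1\ell(x_1+\eta)=w(x_1)\,\frac{\ell(x_1+\eta)}{w(x_1+\eta)}
\]
are non-decreasing in $\eta$, by (W2) and (W3). As $\eta\le L-x_1$, we may replace $\eta$ by $L-x_1$ in (\ref{o2}) and (\ref{o1}). With $q=p/F$, and $r,\alpha,\beta$ evaluated at $x_1$, we find
\[
\min\{A(a,b'),A(a,b)\}\le K+F\min\{q\alpha,\ qr\alpha+(1-q)\beta\}\le K+FW\Gamma\le(1+\Gamma)K .
\]
\eproof

When $M_0\ge0$, the procedure tolerates errors on the measured rate.

\head{Corollary 1.} Let $M_0\ge0$. Suppose that the state is measured and the set-points are held exactly, but that $\tau,B,A,J,D$ and $C=\min J$ are computed with a continuous estimate $\hat f\ge c$ in place of $f$, where $e^{-\epsilon}\le\hat f/f\le e^\epsilon$. Then $T_1\le e^{4\epsilon}(1+\Gamma)T^*$, and $T_k\le e^{4\epsilon}T^*$ for $k\ge2$.
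\medskip

\bproof The curve $\xi$ is measured, so each computed quantity is within a factor $e^\epsilon$ of the true one. By continuity the computed $C$ and $D$ first meet at some level $a\le\bar u$. There $\max\{C,D\}\le e^{2\epsilon}\min\{C,D\}\le e^{2\epsilon}T^*$, by Proposition 2. Choosing a set-point from the computed values costs another factor $e^{2\epsilon}$, and (\ref{key}) concludes.\eproof

\noindent{\em Remark.} A single cycle that starts at $S_0>S_{ref}$ can be handled by waiting until $S=S_{ref}$ and then probing, with $\Gamma$ computed for that state. Waiting does not increase the minimal time, by the comparison principle for $z$. Every trajectory has to cross $[S_{ref},S_0]$ downward, at a speed at most $\mu(S)(M_0/V+S_{in}-S)$. So the wait lasts at most $\rho_0T^*$, where $\rho_0=\max\{1,(M_0/V_{max}+S_{in}-S_0)/X_0\}$, and $T_1\le(1+\Gamma+\rho_0)T^*$. We do not claim that this bound is sharp.

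\section{Optimality of the procedure}\label{s:opt}

We begin with a lower bound that holds for each growth function. The argument is a deterministic counterpart of the one of Lai and Robbins for bandit problems \cite{Lai}: the model is changed where the controller has not looked.

\head{Proposition 4.} Let $M_0\ge0$, and consider a strategy for which ${\cal L}_\infty$ is finite on all of $\cal K$. For every $\mu\in\cal K$, its run satisfies $\sup u\ge a^*$, and
\[
{\cal L}_\infty(\mu)\ge\min\Big\{\min_{0\le b\le a^*}A(a^*,b),\ \min_{a^*\le b\le\bar u}J(b)\Big\}-T^* .
\]
In particular, if $\mu$ is non-increasing above the level $a^*$, the strategy loses at least as much on $\mu$ as the probing strategy.
\medskip

\bproof Suppose that the run satisfies $u\le a$ for some $a<a^*$, so that $D(a)<C(a)$. Modify $f$ above $a$ into a function $\tilde f>c$, bounded independently of $\epsilon$, with $\tilde f(a+\epsilon)\le c(a+\epsilon)+\epsilon$. The new filling slope is at least $m(L-u)/m(x)-1$, which is bounded away from zero near $(\xi(a),a)$ because $a<\bar u$. Hence $\tilde J(a+\epsilon)\to D(a)$ as $\epsilon\to0$, and $\tilde T^*<C(a)$ for small $\epsilon$. The run is unchanged and each of its cycles lasts at least $C(a)$. The loss for $\tilde f$ is then infinite, a contradiction.

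So for each $a<a^*$ some cycle reaches the level $a$. By Proposition 1 it lasts at least $\min_{b\le\bar u}A(\max(a,b),b)$, and we let $a\to a^*$. Finally, if $f'\ge0$ above $a^*$, then $J(b)\ge J(a^*)=A(a^*,a^*)$ for $b\ge a^*$. The bound is then the loss of the probing strategy.\eproof

We turn to the worst case, with three preliminary observations.
\begin{itemize}
\item[-] Multiplying $\mu$ and $Q$ by the same constant only changes the unit of time. So $\Gamma_N$ does not depend on $Q_{max}$, and neither does its analogue for ${\cal K}_2$. We may take $Q_{max}$ so large that $T_Q$ and $\max_{[0,L]}c$ are as small as we wish.
\item[-] Using the set-point $s\in[0,L]$, whether or not it is reached before the tank is full, gives
\begin{equation}\label{ub}
T^*\le T_Q+f(s)W+B(s).
\end{equation}
\item[-] We describe smooth functions $f$ on $[0,L]$ only. Outside, $\mu$ is completed in accordance with Assumption 1, without adding to the number of its local maxima.
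\end{itemize}

\head{Proposition 5.} For any $M_0$ and any strategy, $\sup_{\mu\in{\cal K}_2}{\cal L}_1/T^*\ge\rho$.
\medskip

\bproof Fix $0<\epsilon<L/2$ and let $w_-=\min_{[0,2\epsilon]}w$. Choose $F>2$ such that
\[
F\,[\ell(2\epsilon)-\ell(\epsilon)]\ge2(1+\rho)W .
\]
Let $0<\delta<\min(1,L/3)$, and take $T_Q\le\delta$ and $c<\delta$. Let $f$ decrease from $f(0)=2$ to $f(\delta/2)=1$ and increase afterwards, with
\[
f(\delta)=F,\qquad w_-\Theta(2\delta)\ge2\rho W,\qquad\mbox{where }\ \Theta(s)=\int_\delta^s(f-F).
\]
Then $T^*\le J(0)=2W$. We may assume that the strategy has $T_1<(1+\rho)T^*$ on $f$. By the choice of $F$, its first cycle has $u(x_0)\le\delta$ for some $x_0\in[\epsilon,2\epsilon]$. Put $s=\max\{\delta,\max_{[0,x_0]}u\}$.

Let $\tilde f$ be any admissible function equal to $f$ up to the level $s$. Its first cycle is the same until $x_0$, and we claim that
\begin{equation}\label{two}
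\tilde T_1\ge\ell(\epsilon),\qquad \tilde T_1-\tilde T^*\ge w_-\Theta(s).
\end{equation}
The first inequality holds because $f\ge1$. For the second, replace $u$ by $\min(u,\delta)$ on $[0,x_0]$. This is admissible and leads to the same state at $x_0$. Since $u$ comes down from $s$ to $\delta$ before $x_0$ when $s>\delta$, it saves at least $w_-\Theta(s)$ by (\ref{area}).

With $\tilde f=f$, (\ref{two}) gives $w_-\Theta(s)<2\rho W$, hence $s<2\delta$. Now let $\tilde f$ turn down just above $s$, reach the value $\delta$ at a level $s'<3\delta$ with $\int_s^{s'}\tilde f\le\delta$, and increase afterwards. The corresponding growth function has two local maxima. With $w_+=\max_{[L-3\delta,L]}w$, (\ref{ub}) gives
\[
\tilde T^*\le\delta+\delta W+w_+\big(\Theta(s)+2\delta F+\delta\big)\le w_+\Theta(s)+k\delta,
\]
where $k$ does not depend on $\delta$. If $\tilde T^*\le\ell(\epsilon)/(1+\rho)$, the relative loss is at least $\rho$, by the first part of (\ref{two}). Otherwise the second part shows that it is at least
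\[
\frac{w_-}{w_+}\left(1-\frac{k\delta(1+\rho)}{\ell(\epsilon)}\right).
\]
This tends to $w(0)/w(L)=\rho$ when $\delta\to0$ and then $\epsilon\to0$.\eproof

\head{Proposition 6.} For $M_0\ge0$ and any strategy, $\sup_{\mu\in{\cal K}_2}{\cal L}_\infty/T^*\ge\Gamma$.
\medskip

\bproof Fix $0<s<a<L$ and $0<q<1$, and set
\[
\theta=\frac{(1-q)W+q\alpha(a)}{w(L)},\qquad G(x)=W-(1-q)\ell(x)+\theta w(x).
\]
By (W1), $G$ is a concave function of $\ell$. With $r,\alpha,\beta$ evaluated at $a$,
\begin{equation}\label{G}
G(0)>W,\qquad G(a)=W+qr\alpha+(1-q)\beta,\qquad G(L)=W+q\alpha .
\end{equation}
Let $\epsilon>0$ be small, and take $T_Q\le\epsilon$ and $c<\epsilon$. Choose $f$ as follows:
\begin{itemize}
\item[-] on $[0,\epsilon]$ it decreases from $1+\epsilon$ to $1$;
\item[-] on $[\epsilon,2\epsilon]$ it increases and then decreases back to $1$, with $\int_\epsilon^{2\epsilon}(f-1)=\theta$;
\item[-] on $[2\epsilon,L]$ it keeps decreasing, with $f(3\epsilon)=q+\epsilon$ and $f(L)=q$.
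\end{itemize}
Thus $\mu$ has a first peak, a narrow valley and a higher plateau, and $T^*\le(1+\epsilon)W$.

Consider a path that reaches the level $2\epsilon$, and let $x_0$ be the last point where $u=2\epsilon$. Before $x_0$ one has $f\ge q$. After $x_0$ one has $f\ge1$, and by (\ref{area}) crossing the valley adds at least $\theta w(x_0)$. So the path lasts at least $G(x_0)$. Two facts follow from the concavity of $G$.
\begin{itemize}
\item[(i)] Every cycle lasts at least $W$. This is also true of those that stay below $2\epsilon$, where $f\ge1$.
\item[(ii)] A cycle that reaches the level $s$ has $x_0\ge s-2\epsilon$, and lasts at least $\min\{G(s-2\epsilon),G(L)\}$.
\end{itemize}

Let $\tilde f$ equal $f$ up to $s$, decrease to the value $\epsilon$ at $s+\epsilon$, and increase afterwards. Both growth functions are in ${\cal K}_2$. By (\ref{ub}),
\[
\limsup_{\epsilon\to0}\tilde T^*\le\theta w(L)+q[W-\alpha(s)]=W-q[\alpha(s)-\alpha(a)]<W .
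\]
If the run for $f$ never exceeds the level $s$, it is also the run for $\tilde f$, and by (i) the loss for $\tilde f$ is infinite. Otherwise, by (ii), the relative loss for $f$ is at least
\[
\frac{\min\{G(s-2\epsilon),G(L)\}}{(1+\epsilon)W}-1 .
\]
Let $\epsilon\to0$ and then $s\to a$, and use (\ref{G}). The supremum over $a$ and $q$ is (\ref{Gamma}).\eproof

We can now state the main result.

\head{Theorem.} For the problem of Section \ref{s:model}, under Assumptions 1 and 2, one has for every $N$
\[
\frac{X_f}{X_0}\ \le\ \Gamma_N\ \le\ \Gamma_\infty=\Gamma ,
\]
where $\Gamma=X_f/X_0$ if $M_0<0$, and $\Gamma$ is given by (\ref{Gamma}) if $M_0\ge0$. The probing strategy attains $\Gamma_\infty$, and loses time in its first cycle only. The same holds with ${\cal K}_2$ in place of $\cal K$ in (\ref{minimax}). Furthermore $\Gamma<1$ when $M_0>0$, and $\Gamma=X_f/X_0$ if and only if
\begin{equation}\label{H}
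(1-w(0))\,W\le w(L).
\end{equation}
In particular, if $X_f\ge X_0$ or $V_{max}\le\frac{27}4V_0$, then
\[
\Gamma_N=\frac{X_f}{X_0}\qquad\mbox{for all }N=1,2,\dots,\infty .
\]

\bproof The sequence $\Gamma_N$ is non-decreasing, since $T_k\ge T^*$. Propositions 2 and 3 give $\Gamma_\infty\le\Gamma$, and Propositions 5 and 6 give the lower bounds. If $M_0<0$, then $w(0)>1$ and (\ref{H}) holds.

Let $M_0\ge0$. By (\ref{Gamma}) and (\ref{ba}),
\[
\max_{[0,L]}r\alpha\le W\Gamma\le\max_{[0,L]}\beta .
\]
If $M_0>0$ then $\beta<W$, so $\Gamma<1$. At $x=0$, both $r\alpha$ and $\beta$ take the value $\rho W$ and have the derivative $w(0)[(1-w(0))W/w(L)-1]$. If (\ref{H}) fails, $r\alpha$ exceeds $\rho W$ near $0$, and $\Gamma>\rho$. If (\ref{H}) holds, then $\beta\le\rho W$ because $\beta$ is a concave function of $\ell$, and $\Gamma=\rho$.

Condition (\ref{H}) is clear for $M_0=0$. For $M_0>0$, put $\lambda=V_{max}/V_0$ and $g=e^W=1+w(0)(\lambda-1)\in(1,\lambda)$. Since $w(L)=1-(1-w(0))/g$, (\ref{H}) reads
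\[
\ln g-\frac{g-1}g\le\frac{g-1}{\lambda-g}.
\]
As $\ln g\le(g-1)/\sqrt g$, this holds whenever $\lambda\le g^{3/2}/(\sqrt g-1)$. The minimum of the right side is $27/4$, attained at $\sqrt g=3/2$.\eproof

\head{Example 1.} Suppose the controller is told that $\mu\in\cal K$ is increasing and then decreasing. In the spirit of \cite{Betancur,EDTOC}, it can fill until $f$ exceeds its running minimum by a factor $1+\epsilon$, or until the tank is full. Let $a$ be the level reached and $b$ the minimizer of $f$ on $[0,a]$. The set-point $b$ is optimal, since its path minimizes $f(u(x))$ for every $x$ among all paths. The paths of durations $A(a,b)$ and $J(b)$ differ only where $f(b)\le f\le(1+\epsilon)f(b)$. The total loss is thus at most $\epsilon f(b)W\le\epsilon T^*$. The minimax relative loss is therefore $0$ for one maximum and $\Gamma$ for two, and further maxima do not increase it.

\head{Example 2.} Take $S_{in}=10$, $S_{ref}=0.1$, $V_{max}=50$ and $M_0=170$, as in \cite{RD}, and $V_0=10$. Then $X_0=26.9$, $X_f=13.3$ and $V_{max}/V_0=5$, so $\Gamma_N\approx0.494$ for every $N$. Not knowing the kinetics costs less than half of one optimal cycle over the whole life of the reactor. If the same reactor is started from the small inoculum $X_0=0.5$, then $X_f=8.02$ and $\Gamma_N=16.04$. No controller can then guarantee, on ${\cal K}_2$, a first cycle shorter than $17$ times the minimal time.

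\section{Conclusion}\label{s:concl}

Under our assumptions, the choice between competing singular arcs can be made without a kinetic model. A single probe, stopped by a break-even rule, finds a globally optimal control, and its worst-case relative cost is the least possible over repeated cycles. For volume ratios up to $27/4$ this cost is $X_f/X_0$ optimal cycles. It is moderate for a reactor started with concentrated sludge, and large for one started from a small inoculum.

Some questions are not settled here. When (\ref{H}) fails and $N$ is finite, we have only shown that $\Gamma_N$ lies between $X_f/X_0$ and $\Gamma$. The exact constant is also open for cycles that start above $S_{ref}$, and for pumps that violate Assumption 2. Finally, the lower bounds concern controllers that do not rely on a parametric form of the kinetics. A sum of Haldane functions is determined by exact data on any interval, so for that family the corresponding question has to be posed with measurement noise.

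\end{document}
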